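# Optimal methods for large families of pseudomonotone equilibrium problems: a threshold at dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to bring the residuals of $N$ pseudomonotone equilibrium problems with a common solution below $\varepsilon$. The problems are posed on a convex body in $\mathbb R^d$. The bifunctions are of Lipschitz type with convex Lipschitz sections, and one evaluation returns a whole section $f_i(x,\cdot)$. Let $b=\log_2(1/\varepsilon)$, with $\varepsilon$ at most a fixed negative power of $2d$. For $d\le2$ the deterministic complexity is $\Theta(N+b)$. For $d\ge3$ and $N\ge db$ it is $\Theta(Ndb)$, and a parallel extragradient method attains it. For $d=3$ and $N\ge b^{5/2}$ the randomized complexity is $\Theta(N\sqrt b)$. In contrast, monotone problems need only $O(N+b)$ evaluations in every fixed dimension.

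**Keywords** Equilibrium problem · Pseudomonotone bifunction · Nonexpansive mapping · Parallel computation · Oracle complexity

## 1 Introduction

Let $C\subset\mathbb R^d$ be a convex body. For $f:C\times C\to\mathbb R$ with $f(x,x)=0$, write $EP(f)$ for the set of $x\in C$ such that $f(x,y)\ge0$ for all $y\in C$. We consider the problem
$$\text{find } x^*\in \bigcap_{i=1}^N EP(f_i),\tag{1}$$
where the $f_i$ are pseudomonotone and the intersection is nonempty. Fixed point problems for nonexpansive mappings may be among the $N$ problems.

Hieu, Muu and Anh [12] solve (1) in Hilbert space by parallel hybrid extragradient methods. Each iteration is a *sweep*: all problems are evaluated, the farthest of the resulting points is selected, and a single halfspace is built from it. They prove strong convergence. They also report an almost ideal speed-up, on two processors, for five million problems on an interval. This speed-up is measured against a sequential run of the same method. Since a sweep discards nearly everything it computes, it remains to ask whether the work being parallelized is necessary.

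Earlier results suggest that it is not. Cutting plane methods solve one problem in $O(d\log(1/\varepsilon))$ steps, which is optimal for convex minimization [16]; see [14] for fixed points and [10] for cutting planes in pseudomonotone variational inequalities. For $N$ convex constraints, Clarkson's sampling method [7] needs a number of sweeps that does not depend on the accuracy. Chazelle and Matoušek [6] derandomized it under a combinatorial hypothesis. Chan [5] solved general planar convex programs deterministically with $O(N\log N)$ primitive operations. On the line, the largest of $N$ numbers with $b$ bits can be found with $\Theta(N+b)$ unary tests [9]. The lower bounds of [4] for the maximum of $N$ convex functions do multiply $N$ by a function of $\varepsilon$, but they require the dimension to grow as $\varepsilon\to0$.

We show that for pseudomonotone problems the answer changes at dimension three. Under the assumptions of Section 2, with $b=\log_2(1/\varepsilon)$, the optimal numbers of evaluations are as follows.

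| Dimension | Methods | Range | Evaluations |
|---|---|---|---|
| $d\le2$ | deterministic | all $N$ | $\Theta(N+b)$ |
| $d\ge3$ | deterministic | $N\ge db$ | $\Theta(Ndb)$ |
| $d=3$ | randomized | $N\ge b^{5/2}$ | $\Theta(N\sqrt b)$ |

Thus, for large families in dimension at least three, a full sweep for every cut is optimal among deterministic methods. Randomization cannot make the number of sweeps independent of the accuracy either. We know of no earlier lower bound for (1) in fixed dimension that multiplies $N$ by an unbounded function of $\varepsilon$.

Section 2 describes the model and the tools. Section 3 presents three algorithms and the matching lower bounds.

## 2 Preliminaries

We assume that $C$ is closed and convex, with $B(0,1)\subset C\subset B(0,d)$. We also assume $\varepsilon\le(2d)^{-c_0}$, where $c_0$ is a sufficiently large absolute constant. Every bifunction vanishes on the diagonal and satisfies:

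- **A1.** $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A2.** $f(x,y)+f(y,z)\ge f(x,z)-\|x-y\|^2-\|y-z\|^2$.
- **A3.** $f$ is continuous.
- **A4.** $f(x,\cdot)$ is convex and $1$-Lipschitz.

These are the conditions of [12], with normalized constants and a Lipschitz bound on the sections. We fix a solution $x^*$ of (1). Put
$$y_f(x)=\arg\min_{y\in C}\{\tfrac14f(x,y)+\tfrac12\|x-y\|^2\},\qquad r_f(x)=\|x-y_f(x)\|.$$
A point $x\in C$ is an *$\varepsilon$-solution* if $r_{f_i}(x)\le\varepsilon$ for all $i$. A nonexpansive mapping $S:C\to C$ corresponds to $f(x,y)=\langle x-Sx,y-x\rangle/(2d)$, for which $r_f(x)=\|x-Sx\|/(8d)$.

An *evaluation* at $(i,x)$ returns the function $f_i(x,\cdot)$. Only evaluations are counted, and all other computation is free.

**Lemma 1** [17, 12]. *Let $x^*\in EP(f)$, $y=y_f(x)$ and $z=\arg\min_{w\in C}\{\frac14f(y,w)+\frac12\|x-w\|^2\}$. Then*
$$\|z-x^*\|^2\le\|x-x^*\|^2-\tfrac12\|x-y\|^2-\tfrac12\|y-z\|^2.$$

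**Lemma 2** [11, 15]. *Let $P\subset\mathbb R^d$ be a convex body.*

1. *A closed halfspace whose interior misses the centroid of $P$ contains at most a fraction $1-1/e$ of its volume.*
2. *There is an ellipsoid in $P$ (the John ellipsoid) whose $d$-fold dilation about its centre contains $P$.*
3. *Every finite list of points in $\mathbb R^d$ has a centerpoint: each closed halfspace containing it contains at least a fraction $1/(d+1)$ of the list.*

**Lemma 3.** *There is $c=c(d)$ such that the following hold for $0<\gamma\le1/2$.*

1. [3, Theorem 2.6] *Every finite list of points in $\mathbb R^d$ has at most $\gamma^{-c}$ sublists, called cores, with this property: each closed halfspace contains some core, and contains at most a fraction $\gamma$ of the list outside that core.*
2. [13] *For every $n$ there is a regular multigraph on $n$ vertices, of degree at most $\gamma^{-c}$, in which any two vertex sets $X,Y$ not joined by an edge satisfy $|X||Y|\le\gamma n^2$.*

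The cores are the complements of the containers of [3]. Repeated points are handled by a small perturbation, which preserves all subsets cut out by halfspaces. Part 2 is the mixing lemma for a power of a bounded degree expander.

For $x\in C$ define
$$V_f(x)=\{w\in C:f(w,x)>\varepsilon^2\},\qquad \alpha=\frac1{d+1}\Big(\frac{\varepsilon^2}{16d}\Big)^d\operatorname{vol}C.$$
We call $x$ *safe* for $f$ if $\operatorname{vol}V_f(x)<\alpha$.

A *probe* of $f$ at $x'\in\mathbb R^d$ costs at most one evaluation. If $x'\in\operatorname{int}C$, take a subgradient of $f(x',\cdot)$ at $x'$. If it is zero, the probe reports that $x'\in EP(f)$. Otherwise it returns the normalized subgradient $u$. If $x'\notin\operatorname{int}C$, it returns a unit vector $u$ with $\langle u,w-x'\rangle\le0$ on $C$. The *cut* of the probe is $\{w:\langle u,w-x'\rangle\le0\}$.

**Lemma 4.**

1. *$f(x,w)\ge-9d\,r_f(x)$ for all $x,w\in C$.*
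2. *Every point of $C$ within $\varepsilon^2$ of $EP(f)$ is safe.*
3. *If $x$ is a convex combination of safe points, then $r_f(x)\le\varepsilon$.*
4. *The cut at $x'$ contains $EP(f)$. It contains $V_f(x)$ whenever $x\in C$ and $\|x-x'\|\le\varepsilon^2$.*

*Proof.* Let $y=y_f(x)$ and $r=r_f(x)$. Optimality of $y$ gives
$$f(x,w)-f(x,y)\ge4\langle x-y,w-y\rangle\qquad(w\in C).\tag2$$
Since $f(x,y)\ge-r$ and $\operatorname{diam}C\le2d$, part 1 follows. In part 2, A1 and A4 show that $V_f(x)$ is empty.

For part 3, suppose $r>\varepsilon$. By (2), $f(x,y)\le-4r^2$. For $w\in C\cap B(y,\varepsilon^2/8)$, conditions A2 and A4 give
$$f(w,x)\ge-f(x,w)-2\|x-w\|^2\ge4r^2-r^2/8-2(9r/8)^2>\varepsilon^2.$$
So $V_f(x)$ contains $y+\frac{\varepsilon^2}{16d}(C-y)$, whose volume is $(d+1)\alpha$. But Carathéodory's theorem and A4 show that $V_f(x)$ is covered by the sets $V_f$ of $d+1$ safe points. This is a contradiction.

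In part 4 we may assume $x'\in\operatorname{int}C$. Each point $w$ in question has $f(w,x')\ge0$. Hence $f(x',w)\le0$, and so $\langle u,w-x'\rangle\le0$. ∎

## 3 Main results

### 3.1 Full sweeps and their optimality

The first method combines the parallel selection step of [12] with the classical method of centres of gravity [16].

**Algorithm 1** (Parallel extragradient-centroid method)

**Initialization.** Set $P:=C$.

**Step 1.** Let $x$ be the centroid of $P$. Compute all $y^i=y_{f_i}(x)$ in parallel.

**Step 2.** Select $i$ maximizing $\|y^i-x\|$. If this distance is at most $\varepsilon$, return $x$.

**Step 3.** Compute the point $z$ of Lemma 1 for $f_i$. Set $P:=\{v\in P:\|z-v\|\le\|x-v\|\}$ and go to Step 1.

**Lemma 5.** *Algorithm 1 returns an $\varepsilon$-solution after $O(db)$ cuts and $O(Ndb)$ evaluations.*

*Proof.* In Step 3, Lemma 1 gives $z\ne x$ and
$$\|x-v\|^2-\|z-v\|^2\ge\varepsilon^2/2-4d\|v-x^*\|.$$
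Thus $P$ always contains $x^*+\frac{\varepsilon^2}{16d^2}(C-x^*)$. Each cut removes $x$, so it multiplies the volume by at most $1-1/e$. ∎

We now construct hard problems on $C=[-1,1]^d$, $d\ge3$. The variable has two parts, $s$ and $v$. Each bifunction has its own thin cone in the $v$-variable, and the cones nearly share an apex that cannot be located exactly. An evaluation outside the cone gives information on $s$ only if it uses the right index at the right place. The cones are a homogeneous form of the nested convex functions in [16, 2]. Hiding the links of a chain among many indices is an idea used in [4].

Fix integers $k,T\ge1$ with $2k+1\le d$. Write $x=(s,v)$, where $s\in[-1,1]^k$ and $v=(p,q)\in[-1,1]^k\times[-1,1]$. Any remaining coordinates are ignored. Put
$$D=\lfloor b/18\rfloor,\qquad \sigma=3^{-D}/2,\qquad\delta=18^{-D}/4.$$

**Cones.** The interval $[-1,1]$ has level $0$. The two *children* of an interval are its closed outer thirds. For an interval $E=[e^-,e^+]$ of level $l\in\{1,\dots,D\}$ and a coordinate $c\le k$, put
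$$\psi_{c,E}(p,q)=6^{-l}\max\{p_c-e^+q,\ e^-q-p_c\}.$$
These functions are convex, positively homogeneous and $1$-Lipschitz.

**Apices.** Let $\eta_t=\beta^{t+1}$, with $\beta\le1/4$ chosen below. Consider points $\bar v_t=(0,\zeta_t)$, $0\le t\le T$, such that $\zeta_0=0$ and $|\zeta_t-\zeta_{t-1}|\le\eta_{t-1}/2$. Then
$$\|\bar v_{t'}-\bar v_t\|\le2\eta_t/3\qquad(t'\ge t).\tag3$$
Call $v$ *$t$-generic* if $|\psi(v-\bar v_t)|\ge6T\eta_t$ for every $\psi=\psi_{c,E}$.

Since $|e^\pm|\ge1/3$, both slopes of $\psi$ in $q$ have absolute value at least $6^{-D}/3$. We can therefore fix $\beta=\beta(k,D,T)$ so small that, for every $v$, at most a fraction $1/(100T)$ of the admissible values of $\zeta_t$ make $v$ fail to be $t$-generic.

A *piece* is a function
$$\ell_{\psi,t}(v)=\theta_t\big(\psi(v-\bar v_t)-\eta_t\big),\qquad\theta_t=1-\frac t{2T},\quad1\le t\le T.$$

**Lemma 6.**

1. *Let $E_1,E_2$ be the children of an interval $E$, and put $\mu=\max\{\psi_{c,E_1},\psi_{c,E_2}\}$. Then $\mu\ge0$, and $\psi_{c,E'}\le\mu/2$ for every deeper descendant $E'$ of $E$.*
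2. *Let $v$ be $t$-generic. Then $\ell_{\psi,t'}(v)\le\ell_{\psi,t}(v)^+-\eta_t$ for all $t'>t$. If also $\psi(v-\bar v_t)\ge0$, then $\ell_{\psi,t}(v)\ge2\eta_t$.*

*Proof.* Let $a$ be the centre of $E$ and $l$ the level of its children. Direct substitution gives
$$\mu\ge6^{-l}(|p_c-aq|+3^{-l}|q|),\qquad\psi_{c,E'}\le6^{-l-1}(|p_c-aq|+3^{1-l}|q|).$$
This proves part 1.

Put $A=\psi(v-\bar v_t)$. By (3), $\ell_{\psi,t'}(v)\le\theta_{t'}(A+\eta_t)$. If $A\le-6T\eta_t$, this is at most $-\eta_t$. If $A\ge6T\eta_t$, then $\ell_{\psi,t}(v)\ge2\eta_t$ and
$$\ell_{\psi,t}(v)-\ell_{\psi,t'}(v)\ge A/(2T)-2\eta_t\ge\eta_t.\qquad∎$$

**Bifunctions.** Take a set of pieces whose intervals are nested for each coordinate $c$. Let $\Phi$ be the maximum of these pieces and the constant $-\delta$. Let $U$ and $W$ be the convolutions of $\Phi$ and $\Phi^+$, respectively, with a fixed smooth probability density supported in $B(0,\eta_T/4)$. Both are convex and $1$-Lipschitz. The function $h=W-U$ is the convolution of $\Phi^-$, so it is $1$-Lipschitz and $0\le h\le\delta$.

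A *chain of boxes* starts with $I_0=[-1,1]^k$. For $j\le kD$, the box $I_j$ is obtained from $I_{j-1}$ by replacing one side by one of its children, the sides being taken cyclically. We say that $s$ is *near* a box if its distance to the box is less than $2\sigma$. No point is near both candidates for $I_j$.

For a *plain* bifunction put $\kappa=g=0$. For a *guard of stage $j$* put
$$\kappa(s)=\frac{\operatorname{dist}(s,I_j)^2}{4k},\qquad g(s)=\big(2\sigma-\operatorname{dist}(s,I_{j-1})\big)^+.$$
On the cube, both functions are $1$-Lipschitz with values in $[0,1]$, and $\kappa$ is convex with Lipschitz gradient. For $x=(s,v)$ and $y=(s',v')$ define
$$L(v,s)=(1-\kappa(s))W(v)+\kappa(s)U(v),\qquad G(x,y)=L(v',s)-L(v,s').$$
Let $M(x)$ be the gradient of $G(x,\cdot)$ at $x$, that is,
$$M(x)=\big(h(v)\nabla\kappa(s),\ \nabla W(v)-\kappa(s)\nabla h(v)\big).$$
Fix $\tau\in(0,1]$, depending only on $k$ and $\eta_T$, such that $\tau M$ is always $1$-Lipschitz. Finally set
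$$f(x,y)=\tfrac14\big(\tau\langle M(x),y-x\rangle+g(s)G(x,y)\big).\tag4$$

**Lemma 7.**

1. *The bifunction (4) satisfies A1–A4. If $\kappa(s^*)=0$, then $(s^*,\bar v_T)\in EP(f)$.*
2. *If a family contains guards of stages $1,\dots,j$ and $\operatorname{dist}(s,I_j)\ge\sigma$, then $(s,v)$ is not an $\varepsilon$-solution.*
3. *Let $\Phi'$ be formed from some of the pieces of $\Phi$, and suppose every other piece is at most $\Phi'(v)^+-\eta_T$ at $v$. Assume that $f$ is plain, or that $g(s)=0$ and $\Phi'(v)\ge\eta_T$. Then $f(x,\cdot)$ equals the section of the plain bifunction built from $\Phi'$.*

*Proof.* 1. The function $L=W-\kappa h$ is convex in $v$ and concave in $s$. Hence $G(x,\cdot)$ is convex and $2$-Lipschitz, and A3 and A4 follow. Convexity gives
$$f(x,y)\le\tfrac14(\tau+g(s))G(x,y).\tag5$$
Since $G(y,x)=-G(x,y)$, this implies A1.

With subscripts denoting values at $x,y,z$,
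$$G(x,y)+G(y,z)-G(x,z)=(\kappa_z-\kappa_y)(h_y-h_x)-(\kappa_y-\kappa_x)(h_z-h_y).$$
The same combination for $gG$ is $g_x$ times this expression, plus $(g_y-g_x)G(y,z)$. For the linear term it is $\tau\langle M(y)-M(x),z-y\rangle$. Therefore
$$|f(x,y)+f(y,z)-f(x,z)|\le\tfrac54\|x-y\|\|y-z\|,$$
which gives A2.

By (3), $\Phi\le0$ on $B(\bar v_T,\eta_T/4)$, so $W(\bar v_T)=0$. For $x=(s^*,\bar v_T)$ it follows that $G(x,y)\ge W(v')\ge0$. Thus $x$ minimizes $G(x,\cdot)$ on $C$, and both terms in (4) are nonnegative.

2. Take the first stage $j'$ with $\operatorname{dist}(s,I_{j'})\ge\sigma$. Its guard has $g(s)\ge\sigma$ and $\kappa(s)\ge\sigma^2/(4k)$. For each $c$, let $a_c$ be the centre of an interval of level $D$ contained in all intervals that this guard uses in coordinate $c$. Put $w=\bar v_T+\frac12(a,1)$.

Every $\psi$ used by the guard has $\psi(a,1)\le-18^{-D}$. By (3), $\Phi=-\delta$ on $B(w,\eta_T/4)$. For $y=(s^*,w)$ with $s^*\in I_{j'}$, we obtain
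$$G(x,y)=-\kappa(s)\delta-W(v)\le-\kappa(s)\delta.$$
By (5) and Lemma 4(1),
$$r_f(x)\ge\frac{\sigma^3\delta}{144kd}\ge\frac{486^{-D}}{4608d^2}\ge\frac{\sqrt\varepsilon}{4608d^2}>\varepsilon.$$

3. On $B(v,\eta_T/3)$ we have $\Phi^+=(\Phi')^+$, so $\nabla W(v)$ is determined by $\Phi'$. In the second case $\Phi>0$ on this ball, so $h$ vanishes near $v$. In both cases $f(x,y)=\frac\tau4\langle\nabla W(v),v'-v\rangle$. ∎

**Theorem 1.** *Let $d\ge3$, $C=[-1,1]^d$ and $N\ge db$. Every deterministic method that finds an $\varepsilon$-solution of all solvable families satisfying A1–A4 needs $\Omega(Ndb)$ evaluations in the worst case. Hence Algorithm 1 is optimal up to an absolute constant.*

*Proof.* Take $k=\lfloor(d-1)/2\rfloor$, $n=kD$ and $T=\lfloor Nn/16\rfloor$. Then $n=\Theta(db)$ and $2\le n\le N/36$. We answer a method that makes at most $T$ evaluations.

Initially every index is *open*. It has no pieces, and its current interval in each coordinate is $[-1,1]$. When an index is *closed*, its bifunction is fixed using its current pieces, and later evaluations are answered truthfully.

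*Answers for open indices.* Suppose evaluation $t$ is at $(i,(s,v))$. Choose $\zeta_t$ so that $v$ is $t$-generic. If $i$ is open, consider the children of all its current intervals of level less than $D$. Choose the child whose function $\psi$ is largest at $v-\bar v_t$. Make it the current interval of its coordinate, and give $i$ the piece $\ell_{\psi,t}$. Answer with the section of the plain bifunction built from the current pieces of $i$. After its $n$-th evaluation, close $i$ as a plain bifunction.

Put $\Pi=\ell_{\psi,t}(v)$. By Lemma 6, $\Pi\ge2\eta_t$, and any piece given to $i$ later satisfies
$$\ell_{\psi',t'}(v)\le\ell_{\psi',t}(v)^+-\eta_t\le\Pi-\eta_t.$$
By Lemma 7(3), the answer remains correct if $i$ becomes plain, or becomes a guard with $g(s)=0$.

*Choice of guards.* Keep a current box $I_j$, starting with $j=0$. Count all past evaluations whose $s$-part is near $I_j$. When this count reaches $2\lceil N/8\rceil$, choose $I_{j+1}$ so that at most $\lceil N/8\rceil$ past evaluations are near it. Select an open index that has never been evaluated near $I_j$, and close it as the guard of stage $j+1$. Its function $g$ vanishes at all its earlier evaluations. Then increase $j$.

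Such an index exists. At most $N/2$ indices have been evaluated near $I_j$, at most $T/n\le N/16$ have been closed as plain, and at most $n$ are guards. Each stage requires at least $N/8$ new evaluations, so $j\le n/2$ when the method stops.

Let $(s,v)$ be its output. Add one more stage, choosing $I_{j+1}$ so that $s$ is not near it, and select its guard as before. Close the other indices as plain and choose any remaining $\zeta_t$ arbitrarily. By Lemma 7, the family is admissible, has a common solution and agrees with all answers. The output is not an $\varepsilon$-solution. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, let $p\le N$ processors each make one evaluation per round. The optimal deterministic number of rounds is $\Theta(Ndb/p)$, and Algorithm 1 attains it.*

**Theorem 2.** *Let $d\ge3$, $C=[-1,1]^d$ and $N\ge b$. A randomized method that finds an $\varepsilon$-solution with probability at least $1/2$ for every solvable family satisfying A1–A4 needs $\Omega(N\sqrt b)$ evaluations.*

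*Proof.* Take $k=1$, $n=\lfloor\sqrt D\rfloor$, $Q=\lfloor Nn/100\rfloor$ and $T=(n+1)Q$. We have $5\le n\le N/2$. Choose the following independently and uniformly:

- a chain $I_0\supset\dots\supset I_n$;
- for each index, a chain of nested intervals of levels $1,\dots,D$;
- the increments $\zeta_t-\zeta_{t-1}$;
- distinct indices $\pi(1),\dots,\pi(n)$.

Index $\pi(j)$ is the guard of stage $j$. It uses all pieces $\ell_{\psi,t}$ with $\psi$ from its chain and $t\le jQ$. The other indices are plain and use all $t\le T$. By Lemma 7 the family is admissible and solvable. It suffices to show that every deterministic method with $Q$ evaluations succeeds with probability less than $1/2$.

*A simulation.* We expose the data gradually, keeping a stage $j$ and an apex level $t$, both initially zero. The guards $\pi(1),\dots,\pi(j)$ are fully exposed and are answered truthfully.

At an evaluation $(i,(s,v))$ of any other index, increase $t$ and expose $\zeta_t$. Then expose further intervals of the chain of $i$, one at a time. Stop when the new interval has a value of $\max_{t'\le t}\ell_{\psi,t'}(v)$ at least as large as that of its sibling, or when the chain ends. Call $i$ *exhausted* once all $D$ intervals have been exposed in this way.

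The evaluation is a *hit* if $i=\pi(j')$ for some $j'>j$ and $s$ is near $I_{j'-1}$. In that case expose the boxes and guards through stage $j'$, including their chains and the apices through level $j'Q$. Set $j:=j'$ and $t:=j'Q$, and answer truthfully. Otherwise answer with the plain bifunction built from the exposed pieces of $i$. At all times $t\le(j+1)Q$, so these are pieces of $f_i$.

*The answers are usually correct.* Suppose $v$ is $t$-generic and the evaluation is not a hit. If $i$ is not exhausted, let $\Pi$ be the value at which exposure stopped. By Lemma 6:

- $\Pi\ge2\eta_t$;
- pieces from deeper intervals with $t'\le t$ are at most $\Pi/2$ at $v$;
- pieces with $t'>t$ are at most $\Pi-\eta_t$ at $v$.

So the answer is correct by Lemma 7(3). If $i$ is exhausted and plain, Lemmas 6(2) and 7(3) give the same conclusion. Hence the simulation agrees with the real run unless some point is not generic, or some guard is exhausted before being exposed as a guard. The first event has probability at most $1/100$.

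Each exposure of an interval ends the procedure with conditional probability at least $1/2$. So the expected number of exhausted indices is at most $2Q/D$. Fix a stage $j_0$, and modify the simulation by ignoring hits of stages $j_0$ and higher. The same bound holds for the modified simulation, which agrees with the original until $\pi(j_0)$ is exposed. Given $\pi(1),\dots,\pi(j_0-1)$, it is independent of $\pi(j_0)$, and $\pi(j_0)$ is uniform on at least $N/2$ indices. The second event therefore has probability at most
$$n\cdot\frac2N\cdot\frac{2Q}D\le\frac4{100}.$$

*The simulated method rarely succeeds.* By Lemma 7(2), success requires that the $s$-part of the output be near $I_n$. Condition on the apices and on the interval chains of all indices. Prescribe the times and the stages $j_1<\dots<j_m$ of all hits, and now put $j_0=0$.

Under this prescription, the evaluation at the $a$-th hit is determined by the boxes and guards through stage $j_{a-1}$. Given these, it is a hit of stage $j_a$ with probability at most $(2/N)2^{-(j_a-j_{a-1}-1)}$. Likewise, the output is near $I_n$ with conditional probability at most $2^{-(n-j_m)}$. The product of these bounds is $(4/N)^m2^{-n}$.

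Since $\binom Qm(4/N)^m\le(0.04n)^m/m!\le2^{-m}e^{0.08n}$, summing over all prescriptions gives at most
$$2^{-n}\sum_m\binom nm\binom Qm(4/N)^m\le\big(\tfrac34e^{0.08}\big)^n\le0.82^n.$$
The real run therefore succeeds with probability at most $0.05+0.82^5<1/2$. ∎

### 3.2 Dimensions one and two

The next method evaluates only a bounded group of problems at each point. The rule for choosing the groups uses weight doubling as in [7], and expanders in the spirit of [8].

**Lemma 8.** *For each $d$ there are constants $R,A$ with the following property. A deterministic rule names at most $AN$ groups $\Gamma_t\subset\{1,\dots,N\}$ of size at most $R$, and receives an arbitrary point $x_t\in\mathbb R^d$ after naming $\Gamma_t$. At the end, every centerpoint of the list $(x_t)$ belongs to $\operatorname{conv}\{x_t:i\in\Gamma_t\}$ for every $i$.*

*Proof.* Allow each answer to be a finite list of points, all lists having the same length. Let $\mu_t$ be the uniform distribution on the $t$-th list. An *$(m,R,T,\gamma)$-schedule* names $T$ groups of size at most $R$ from $m$ indices and guarantees
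$$\frac1T\sum_{t=1}^T\mu_t(H)\le\gamma+\max\{\mu_t(H):i\in\Gamma_t\}\tag6$$
for every $i$ and every closed halfspace $H$. Here $\max\emptyset=0$, and we call $\gamma$ the *loss*. Below, all schedule lengths and $1/\gamma\ge2$ are powers of two. Dummy indices are added when needed.

Repeating a schedule preserves its loss. Schedules can also be composed. Serve each group of an $(m,k,T,\gamma)$-schedule by a $(k,R,L,\gamma')$-schedule on its members, and return the concatenation of the lists received. Applying (6) twice shows that this is an $(m,R,TL,\gamma+\gamma')$-schedule.

*One phase.* Take a power of two $n\in[2m,4m)$. Let $J=(\gamma/2)^{-c}$, and take the graph of Lemma 3(2) on $n$ vertices with parameter $\gamma^2/(64J)$. Its degree is at most $R(\gamma)=\gamma^{-O_d(1)}$. Given positive weights $w_i$, assign $\lceil mw_i/\sum_jw_j\rceil$ vertices to index $i$, disjointly. For $t=1,\dots,n$, let $\Gamma_t$ consist of the owners of the neighbours of $t$. Say that $i$ *fails* if (6), taken over this phase, is false for some $H$.

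Apply Lemma 3(1), with parameter $\gamma/2$, to the concatenation of the $n$ lists. For a core $Z$, let $q_t$ be the fraction of list $t$ belonging to $Z$, and let $\bar q$ be the mean of the $q_t$. The set $Y_Z=\{t:q_t\ge\bar q-\gamma/2\}$ has at least $\gamma n/2$ elements. So all but $\gamma n/32$ vertices have a neighbour in every $Y_Z$. The owner of such a vertex does not fail, as one sees by taking the core of $H$. Hence the failing indices carry at most a fraction $\gamma/8$ of the weight.

*Many phases.* Run $K\ge1/\gamma$ phases. Start with unit weights and double a weight at each failure. The number of indices that fail at least $\gamma K$ times is at most
$$m(1+\gamma/8)^K2^{-\gamma K}\le me^{-\gamma K/2}.\tag7$$
When this is less than one, we have a schedule with loss $2\gamma$. In particular, for $k=R(\gamma)+R(\gamma/2)$ there is a $(k,R(\gamma),L(\gamma),2\gamma)$-schedule with $L(\gamma)\le\gamma^{-O_d(1)}$.

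*Recursion.* Put $K=K_0/\gamma^2$ and $A(\gamma)=4KL(\gamma)$. Choose the power of two $K_0$ so large that $A(\gamma/2)\le e^{\gamma K/2}$ for all $\gamma$. We prove by induction on $m$, for all $\gamma$ simultaneously, that there is an $(m,R(\gamma),T,6\gamma)$-schedule with $T\le A(\gamma)m$.

Run $K$ phases. Call an index *exceptional* in a phase if it has already failed $\gamma K$ times. By (7), there are at most $m'=\lfloor me^{-\gamma K/2}\rfloor<m$ such indices. If $m'>0$, induction gives them a schedule with group size $R(\gamma/2)$, loss $3\gamma$ and length at most $A(\gamma/2)m'\le m$. This length divides $n$. Repeat that schedule throughout the phase, adding its groups to the groups of the phase.

Each index now satisfies (6) with loss $3\gamma$ in all but at most $\gamma K$ phases. We have obtained an $(m,k,Kn,4\gamma)$-schedule. Composing it with the $(k,R(\gamma),L(\gamma),2\gamma)$-schedule completes the induction.

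Finally take $6\gamma<1/(d+1)$ and lists of length one. By (6), every closed halfspace containing a centerpoint contains some $x_t$ with $i\in\Gamma_t$. The claim follows by separation. ∎

**Algorithm 2** (Grouped cutting method, $d\le3$)

**Initialization.** Set $\eta:=\varepsilon^{10}$ and $P:=[-2d,2d]^d$. Take the first group $\Gamma$ of Lemma 8.

**Step 1.** Let $a_1\le a_2\le\dots$ be the semiaxes of the John ellipsoid of $P$, with $a_2=\infty$ if $d=1$. If $a_2\le\varepsilon^3$, return $P$. Otherwise let $\nu$ be a unit vector along the shortest axis.

**Step 2.** Let $x$ be the centroid of $P$ and $\bar x$ its projection onto $C$. If $\|x-\bar x\|\ge\eta$, intersect $P$ with $\{w:\langle x-\bar x,w-x\rangle\le0\}$ and go to Step 1.

**Step 3.** For each $i\in\Gamma$, probe $f_i$ at $x^\pm=x\pm2\eta\nu$. For each returned vector $u^\pm$, form $\{w:\langle u^\pm,w-x^\pm\rangle\le\eta\}$. If one of these halfspaces contains at most $0.9$ of the volume of $P$, intersect $P$ with it and go to Step 1.

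**Step 4.** Give $\bar x$ to the rule of Lemma 8. If the rule names another group, take it and go to Step 1. Otherwise return a centerpoint of the points given.

**Lemma 9.** *Algorithm 2 uses $O(N+b)$ evaluations. It returns either an $\varepsilon$-solution or a convex body $P\ni x^*$ with $a_2\le\varepsilon^3$.*

*Proof.* Every cut preserves $B(x^*,\eta)$ and multiplies the volume by at most $0.9$. So there are $O(b)$ cuts. There are $O(N)$ groups of bounded size, which gives the evaluation count. By Lemmas 4(3) and 8, it remains to show that in Step 4 the point $\bar x$ is safe for each $i\in\Gamma$.

We have $\|x^\pm-\bar x\|\le3\eta\le\varepsilon^2$. If a probe reports a solution, Lemma 4(2) applies. Otherwise let $u$ be $u^+$ or $u^-$, and let $\omega$ be the width of $P$ in direction $u$. Every section of $P$ orthogonal to $u$ has measure at most $d\operatorname{vol}(P)/\omega$. The halfspace in Step 3 lies in $\{w:\langle u,w-x\rangle\le3\eta\}$. Since no cut was made,
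$$0.9<1-1/e+9\eta/\omega,$$
and hence $\omega\le34\eta$. The John ellipsoid lies in $P$ and $a_2>\varepsilon^3$, so $\|u-\langle u,\nu\rangle\nu\|\le17\varepsilon^7$.

If $\langle u^+,\nu\rangle$ were negative, it would be less than $-1/2$. The corresponding halfspace would then exclude $x$, and a cut would have been made. Arguing in the same way for $u^-$, we obtain $u^\pm=\pm\nu+O(\varepsilon^7)$.

By Lemma 4(4), $V_{f_i}(\bar x)$ lies in the intersection of $C$ with a slab of width $O(\varepsilon^7)$. Its volume is $O(\varepsilon^7)$, whereas $\alpha=\Omega(\varepsilon^6)$. Thus $\bar x$ is safe. ∎

**Theorem 3.** *For $d\le2$ and every $N$, the deterministic complexity of finding an $\varepsilon$-solution of a solvable family satisfying A1–A4 is $\Theta(N+b)$.*

*Proof.* If Algorithm 2 returns $P$, then $d=2$ and $\operatorname{diam}P\le4\varepsilon^3$. By Lemma 4, any point of $P\cap C$ is then an $\varepsilon$-solution. This proves the upper bound.

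If every answer is zero and some index is never evaluated, its bifunction may be either of $\pm(y_1-x_1)$. By Lemma 4(1), one of the two signs invalidates the output. So $N$ evaluations are needed.

Next let all bifunctions equal $\phi(x_1)(y_1-x_1)$. Here $\phi$ rises linearly from $-20d\varepsilon$ to $20d\varepsilon$ on an interval of length $40d\varepsilon$ in $[-\frac12,\frac12]$, and is constant on either side. By Lemma 4(1), the first coordinate of an $\varepsilon$-solution lies in this interval. An adversary that always keeps the longer part of the remaining range forces $\Omega(b)$ evaluations. ∎

**Remark 1.** If the $f_i$ are monotone, then $O_d(N+b)$ evaluations suffice in every dimension. Indeed, by Lemma 4(1) and monotonicity, $r_f(x)\le\varepsilon^2/(9d)$ implies $V_f(x)=\emptyset$. One therefore runs Algorithm 1 with this tolerance on each group of Lemma 8, never resetting $P$, and returns a centerpoint. So Theorems 1 and 2 separate pseudomonotone from monotone problems.

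### 3.3 Randomization in dimension three

Let $d=3$, and suppose Algorithm 2 returns $P$. Then $P$ lies within $3\varepsilon^3$ of the line through the longest axis of its John ellipsoid. Let $x(t)$, $0\le t\le1$, parametrize affinely a segment joining two points of $P\cap C$ that are extreme in opposite directions along this line. There is an unknown $t^\circ$ with
$$\|x(t^\circ)-x^*\|\le6\varepsilon^3.$$
In particular, $x(t^\circ)$ is safe for every index.

We keep an interval $[a,a']\ni t^\circ$, initially $[0,1]$. Call $t$ *bad* for $i$ if $r_{f_i}(x(t))>\varepsilon$. To *clear* $i$ means to shrink $[a,a']$, keeping $t^\circ$, so that it contains no bad point for $i$.

**Lemma 10.** *One index can be cleared with $O(b^2)$ evaluations. Any $m$ indices can be cleared with $O(mb+b^3)$ evaluations.*

*Proof.* We first describe a test for a pair $(i,t)$. Put $x=x(t)$, $B=B(x,\varepsilon^2/2)$ and $K=C$. Repeatedly probe $f_i$ at the centroid of $K\cap B$ and intersect $K$ with the cut, until
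$$\operatorname{vol}(K\cap B)<(\varepsilon^2/24)^3\alpha.$$
This takes $O(b)$ evaluations. If a probe reports a solution, or if finally $\operatorname{vol}K<\alpha$, then all of $C\cap B$ is safe by Lemma 4.

Otherwise $K$ has no point $w$ within $\varepsilon^2/4$ of $x$, since $w+\frac{\varepsilon^2}{24}(K-w)$ would lie in $K\cap B$. As $x^*\in K$, projecting $x$ onto $K$ gives a unit vector $u$ with $\langle u,x^*-x\rangle\le-\varepsilon^2/4$. Hence $\langle u,x(t^\circ)-x\rangle<0$, which determines the sign of $t^\circ-t$.

We now clear the part $[a,t^\circ]$; the other part is symmetric. Let $h\in[\varepsilon^2/24,\varepsilon^2/12]$ be a power of $1/2$, and test only positive multiples of $h$. Say that the test answers NO if it shows $t^\circ>t$, and in that case set $a:=\max\{a,t\}$. Otherwise it answers YES.

A YES guarantees that $i$ has no bad point in $[t-h,t^\circ]$. Indeed, either $x(t-h)$ is safe and Lemma 4(3) applies, or $t^\circ<t$ and all the points in question lie within $\varepsilon^2$ of $x^*$. Thus $i$ is finished once it has a YES at some $t\le a+h$. Bisection achieves this with $O(b)$ tests.

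For $m$ indices we proceed in the spirit of [9]. Keep a stack of nested dyadic intervals whose left ends are at most $a$. The bottom interval is $[0,1]$. Every other interval carries an index that answered YES at its right end. Process a new index $i$ as follows.

1. Test $i$ at the right end of the top interval. If the answer is NO, the index carried by that interval is finished; remove the interval and repeat. The answer at $1$ is always YES.
2. If the top interval has length $h$, then $i$ is finished.
3. Otherwise test $i$ at its midpoint. Push the left half after a YES and the right half after a NO, in either case carrying $i$.

There are at most $3m$ tests. Only $O(b)$ indices remain on the stack, and bisection finishes them with $O(b^2)$ further tests. ∎

**Algorithm 3** (Sampling and sweeping method, $d=3$)

**Step 1.** Run Algorithm 2. If it returns a point, return that point. Otherwise form the segment above.

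**Step 2.** Select each index independently with probability $b^{-1/2}$, and clear the selected indices.

**Step 3.** Evaluate all $N$ problems at $x(a)$ in parallel. If $x(a)$ is an $\varepsilon$-solution, return it. Otherwise clear an index with the largest residual and repeat Step 3.

**Theorem 4.** *Let $d=3$. For every solvable family satisfying A1–A4, Algorithm 3 returns an $\varepsilon$-solution with $O(N\sqrt b+b^3)$ evaluations in expectation. For $N\ge b^{5/2}$ and $C=[-1,1]^3$, the randomized complexity is therefore $\Theta(N\sqrt b)$.*

*Proof.* Step 1 is deterministic, so the segment and $t^\circ$ do not depend on the sample. The sets
$$X_i=\{t\in[0,t^\circ]:[t,t^\circ]\text{ contains a bad point for }i\}$$
are totally ordered by inclusion. List the indices so that these sets decrease. After Step 2, the indices with $a\in X_i$ form an initial part of this list that contains no selected index. The expected length of such a part is at most $\sqrt b$. The same argument applies to the right of $t^\circ$.

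Hence, in expectation, at most $2\sqrt b$ indices still have a bad point in $[a,a']$. Each unsuccessful sweep clears one of them. By Lemmas 9 and 10, the expected number of evaluations is
$$O(N+b)+O(N\sqrt b+b^3)+(2\sqrt b+1)\,O(N+b^2)=O(N\sqrt b+b^3).$$
Theorem 2 and Markov's inequality give the matching lower bound on the expected cost. ∎

## Concluding remarks

For large families of pseudomonotone equilibrium problems, the optimal work, measured in sweeps of $N$ evaluations, is

- bounded in dimensions one and two;
- of order $d\log(1/\varepsilon)$ for deterministic methods in every dimension $d\ge3$;
- of order $\sqrt{\log(1/\varepsilon)}$ for randomized methods in dimension three.

The full parallel sweep of [12] thus leads to an optimal deterministic method from dimension three on. In the one-dimensional setting of its experiment, sweeps are asymptotically wasteful.

Our bounds count evaluations rather than arithmetic, and the constants are large, so we make no claim about practical running times. We have not determined the randomized complexity for $d\ge4$. For $N\ge b$ it lies between $\Omega(N\sqrt b)$ and $O(Ndb)$. The deterministic complexity for $d\ge3$ and $N<db$ is also left open.
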